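# A Short Proof of Safety and Minimality for HI-MAT Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof that the task hierarchies induced by HI-MAT are safe and have minimal state abstractions (Mehta et al., 2008, Theorem 2). The proof observes that every action of a trajectory is the first action of one of its suffixes. It follows that the root of any safe hierarchy consistent with the trajectory keeps every variable that HI-MAT uses anywhere. One correction is needed. The printed definition of safety mentions only expected reward, and a three-bit example shows that minimality is false under that wording. We prove both halves of the theorem with safety covering the effects of actions as well, as the original argument requires.

## 1. Introduction

A task hierarchy helps a reinforcement learner when each task can ignore most of the state. The HI-MAT algorithm of Mehta et al. (2008) builds such a hierarchy from one successful trajectory and dynamic Bayesian network (DBN) models of the actions. Its main guarantee, their Theorem 2, has two halves. *Safety* says that each induced task keeps enough variables. *Minimality* says that, if the DBNs have no superfluous arcs, the variables of each induced task are contained in those of some task of any other safe hierarchy consistent with the trajectory.

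The published proof sketch establishes minimality one task at a time. It matches an induced task to a competing task through the last action of its trajectory segment, and asserts that the induced task has no variables beyond those of that action. Justifying this assertion calls for an analysis of how HI-MAT segments the trajectory, and the assertion can fail at the root.

In this paper, we dispense with both the matching and the analysis of segment boundaries. We show that (1) HI-MAT hierarchies are safe in a sense that implies the printed one, (2) under this notion of safety, the competitor's root witnesses minimality for all induced tasks at once, and (3) minimality is false if competitors need only preserve expected reward. Thus we do not prove the minimality claim under the literal wording of the original definition, because that claim is false.

## 2. Background and Related Work

A MAXQ hierarchy $\mathcal H$ is a rooted acyclic graph of tasks $T_i=\langle X_i,S_i,G_i,C_i\rangle$ (Dietterich, 2000a). The components are the variables the task keeps, its admissible states, its termination predicate, and its children. The leaves are primitive actions, and the root is $T_0$. In a hierarchy *for the goal* $G$, the root must be able to test $G$, so $X_0$ includes the set $\mathrm{Var}(G)$ of variables in $G$.

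The closest earlier work is the sketch of Mehta et al. (2008), which is the only argument for the theorem that we know. Mehta et al. (2011) give a later account of the approach, but our comparison is with the 2008 text alone. We retain two ideas from that sketch: variables that no action touches cannot influence a run, and sparseness supplies two states that an action distinguishes. The first idea is standard. It underlies subtask irrelevance (Dietterich, 2000b), and it is closely related to bisimulation (Givan et al., 2003) and to abstraction by causal ancestors (Zhang et al., 2020). What we add is the comparison with the root through suffixes, together with the counterexample. No result from these papers is used in our proofs.

## 3. The Induced Hierarchies

### 3.1. Definitions and Notation

A state $s$ assigns a value $s_x$ from a finite domain $D_x$ to each of finitely many variables $x$. The model $M$ has one DBN per action, with a reward node and a next-state node $x'$ for each $x$. The parents of these nodes are current-state variables, and the nodes are independent given the current state.

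A variable $y$ is *relevant* to an action $a$ if $a$ can change it with positive probability, or if $a$ checks it, meaning that $y$ is a parent of a node other than $y'$. We write $\mathrm{Rel}(a)$ for the set of such variables.

A trajectory $\Omega=\langle s_1,a_1,\ldots,s_n,a_n,s_{n+1}\rangle$ consists of $n\ge1$ transitions of positive probability. We set $\mathrm{Rel}(\Omega)=\bigcup_k\mathrm{Rel}(a_k)$.

Consistency is defined recursively, as in Mehta et al. (2008). The trajectory $\Omega$ is *consistent* with $T_i$ if $s_1,\ldots,s_n\in S_i$ and one of the following holds.

- $T_i$ is a leaf, $n=1$, and $a_1$ is its action.
- $T_i$ is composite, $s_{n+1}$ is the only state of $\Omega$ satisfying $G_i$, and $\Omega$ is a concatenation of trajectories each consistent with a child of $T_i$.

A trajectory is consistent with a hierarchy if it is consistent with the root.

### 3.2. The HI-MAT Algorithm

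HI-MAT recursively cuts a trajectory into segments and makes a task for each. Where it cuts is immaterial here. We need only the following rules, whose line and section numbers refer to Algorithm 1 and the text of Mehta et al. (2008).

1. **Variables.** Each call receives a segment $\Omega_i$ and a conjunctive goal $G_i$. The first call receives $\Omega$, with cycles removed, and $G$. A leaf for $a$ keeps $\mathrm{Rel}(a)$, and a composite task keeps $X_i=\mathrm{Rel}(\Omega_i)\cup\mathrm{Var}(G_i)$ (lines 3 and 30; their Section 3.2.3).
2. **Recursive children.** A recursive call receives part of $\Omega_i$. Each conjunct of its goal is either a conjunct of $G_i$ (line 9) or a condition on variables relevant to an action of $\Omega_i$ (lines 14 and 18; their Section 3.2.2).
3. **Other children.** Any other child is a leaf. Its action either occurs in $\Omega_i$ (line 6) or is added by action generalization, which brings in no new relevant variable (their Section 3.2.3).

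Two steps of the original are specified only in prose, so we state how we read them. The relational test attached to a causal edge is the test made by the action receiving that edge, or by the goal if the edge ends there. The statement that generalization adds no relevant variable is part of the rule for admitting an action.

By these rules, a child's variables are among its parent's. Hence, for every task $T_i$ and every action $a$ at or below it,

$$\mathrm{Rel}(a)\subseteq X_i\subseteq \mathrm{Rel}(\Omega)\cup\mathrm{Var}(G).\tag{1}$$

## 4. Theoretical Analysis

**Definition 1** *The model $M$ is maximally sparse if, whenever $y$ is a parent of a node, that node has different distributions at some two states that differ only in $y$.*

The *effect* of a transition is the set of assignments $x:=v$ to the variables whose values changed. Its *outcome* is its reward together with its effect. A set $X$ of variables *determines* an action sequence if running the sequence from any two states that agree on $X$ gives the same joint distribution of outcomes.

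**Definition 2** *A hierarchy is safe with respect to $M$ if, for every task $T_i$, the set $X_i$ determines the action sequence of every trajectory consistent with $T_i$.*

Definition 3 of Mehta et al. (2008) speaks only of total expected reward. Their sketch, however, proves that effects are preserved. It also declares a competitor unsafe as soon as an omitted variable alters next-state or reward probabilities, at whichever states sparseness supplies. Definition 2 formalizes this usage, and Section 5 examines the weaker alternatives.

**Lemma 1** *Let $\alpha=a_1,\ldots,a_n$ be an action sequence.*

*(i) If $X$ contains every $\mathrm{Rel}(a_k)$, then $X$ determines $\alpha$.*

*(ii) If $M$ is maximally sparse and $X$ determines $\alpha$, then $X$ contains $\mathrm{Rel}(a_1)$.*

**Proof:** (i) Run $\alpha$ from two states that agree on $X$. The set $X$ contains the variables that the next action can change, the parents of their nodes, and the parents of the reward. The next outcome therefore has the same distribution in both runs, and we may draw it once for both. A common effect preserves agreement on $X$, so the argument repeats at every step.

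(ii) Let $y\in\mathrm{Rel}(a_1)$. It suffices to find states $s,t$ that differ only in $y$ and at which $a_1$ has different outcome distributions.

If $a_1$ can change $y$ to $v$ from a state $s$, let $t$ be $s$ with $y$ set to $v$. The assignment $y:=v$ can appear in the effect from $s$, but not from $t$.

Otherwise $y$ is a parent of a node other than $y'$, and we take $s,t$ from Definition 1. That node is either the reward or some $x'$ with $s_x=t_x$. In both cases its value is the same function of the outcome at $s$ as at $t$. Since its distributions differ, so do those of the outcome. □

**Theorem 1** *Let HI-MAT produce $\mathcal H$ from the model $M$, the trajectory $\Omega$, and the goal $G$. Then $\mathcal H$ is safe. If $M$ is maximally sparse and $\mathcal H'$ is any safe hierarchy for $G$ consistent with $\Omega$, then the root $T'_0$ of $\mathcal H'$ satisfies $X_i\subseteq X'_0$ for every task $T_i$ of $\mathcal H$.*

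**Proof:** A trajectory consistent with $T_i$ uses only actions at or below $T_i$. Safety follows from (1) and Lemma 1(i).

In any hierarchy, a nonempty suffix of a trajectory consistent with a task is again consistent with that task. This is immediate for a leaf. For a composite task, the suffix inherits the conditions on states. It consists of a suffix of one child's piece, which is consistent by induction, followed by the remaining whole pieces.

Thus each action $a_k$ of $\Omega$ is the first action of a trajectory consistent with $T'_0$. Since $\mathcal H'$ is safe, Lemma 1(ii) gives $\mathrm{Rel}(a_k)\subseteq X'_0$. The root also keeps $\mathrm{Var}(G)$, so (1) yields

$$X_i\subseteq\mathrm{Rel}(\Omega)\cup\mathrm{Var}(G)\subseteq X'_0.\qquad\square$$

**Corollary 1** *If $M$ is maximally sparse, the largest value-function table of $\mathcal H$ is no larger than that of any safe hierarchy for $G$ consistent with $\Omega$.*

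**Proof:** The table of $T_i$ has $\prod_{x\in X_i}|D_x|\le\prod_{x\in X'_0}|D_x|$ entries. □

The proof uses nothing about HI-MAT beyond (1). The same guarantees therefore hold for every segmentation method that obeys the three rules of Section 3.2.

## 5. Evaluation of Weaker Definitions

Definition 2 can be relaxed in two natural ways. *Reward safety*, the literal wording of the original, asks only that the expected total reward of the action sequence be a function of $X_i$. *Local safety* asks for equal outcome distributions, but only between the trajectory's own starting state and the states that agree with it on $X_i$. By Theorem 1, HI-MAT hierarchies have both properties. The question is whether minimality survives against these larger classes of competitors.

### 5.1. A Three-Bit Domain

**Proposition 1** *There is a maximally sparse model in which HI-MAT induces a task with three variables, while a reward-safe and locally safe hierarchy for the same goal, consistent with the same trajectory, has at most two variables in each task.*

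**Proof:** A state is a triple of bits $(g,h,y)$, and the goal is $g=h=1$. Action $a$ sets $g$ to $\neg g\vee y$, and action $b$ sets $h$ to $1$. All other bits persist, and every reward is $-1$. Give each node exactly the parents on which it depends. The model is then maximally sparse, with $\mathrm{Rel}(a)=\{g,y\}$ and $\mathrm{Rel}(b)=\{h\}$. On the trajectory

$$\Omega=\langle 000,\ a,\ 100,\ b,\ 110\rangle,$$

the root induced by HI-MAT keeps $\{g,h,y\}$. The following hierarchy is also consistent with $\Omega$.

| Task | Variables | Admissible states | Termination | Children |
|---|---|---|---|---|
| Root | $g,h$ | non-goal states | $g=h=1$ | $U,\ b$ |
| $U$ | $g$ | $g=0$ | $g=1$ | $a$ |
| $a$ | $g,y$ | all | after one step | none |
| $b$ | $h$ | all | after one step | none |

It is reward-safe because any $n$ actions earn $-n$ from every state. Its leaves are locally safe by Lemma 1(i). A trajectory consistent with $U$ or Root executes $a$ only when $g=0$, where its effect is $g:=1$ regardless of the other bits. Changing the initial values of the variables that the task omits therefore changes no outcome. Hence these two tasks are locally safe too. □

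Both the minimality claim and its corollary thus fail under either relaxation. The example also shows where the last-action argument breaks: the induced root keeps three variables, but only one is relevant to its last action.

Mehta et al. (2008) set aside funnel abstractions, in which a parent omits variables used by a child. Excluding these does not rescue the reward-only statement. If we delete $y$ from the leaf $a$, the hierarchy above remains reward-safe, and every parent keeps all the variables of its children.

### 5.2. What Local Safety Guarantees

Under local safety, the conclusion still holds for the tasks to which the last-action argument applies. It holds for all tasks once parents are required to keep their children's variables.

**Proposition 2** *Let $M$ be maximally sparse. Let $\mathcal H'$ be a locally safe hierarchy for $G$, consistent with $\Omega$, whose leaves are admissible in every state, as is usual in MAXQ. Then $X_i$ is contained in the variables of some task of $\mathcal H'$ provided that either*

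*(i) $X_i\subseteq\mathrm{Rel}(a)$ for an action $a$ of $\Omega$, or*

*(ii) every task of $\mathcal H'$ keeps the variables of its children.*

**Proof:** By consistency, each action $a$ of $\Omega$ has a leaf in $\mathcal H'$. Every state starts a trajectory consistent with that leaf, so its variables determine $a$. They contain $\mathrm{Rel}(a)$ by Lemma 1(ii), which settles the first case. In the second case, the root contains $\mathrm{Rel}(\Omega)$ as well as $\mathrm{Var}(G)$, and (1) applies. □

## 6. Conclusion

We have reduced the safety and minimality of HI-MAT to one lemma about action sequences and the closure of consistent trajectories under suffixes. The argument yields a single witness for minimality and does not depend on where the trajectory is cut. The guarantee concerns abstractions that preserve both rewards and effects. Abstractions that preserve only expected reward can be strictly smaller.
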